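# FedAvg Reaches Zero Training Loss Under Every Fair Schedule, but Only at Exponential Initialization Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for FedAvg on overparameterized networks prescribe a schedule: who participates, how long they train, and how they sample their data. We ask whether the schedule matters. We study networks with one layer of width at least $N$, the number of samples, followed by narrow layers initialized at scale $\zeta$. Above an explicit scale, FedAvg reaches zero loss under *every* schedule that keeps revisiting all the data, and converges linearly under the usual random schedule. Neither the scale nor the step size depends on the target accuracy or the number of local steps. For polynomially conditioned data the scale is $2^{O(N\log N)}$, and we prove that exponential growth is necessary. There is a data set on which full participation succeeds at polynomial scale, yet up to $\zeta=2^{N/4-1}$ a finite reordering of honest clients makes the wide layer singular. Full participation afterwards converges to a spurious local minimum.

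## 1 Introduction

In Federated Learning (FL), a server trains a model on data that stay with the clients (McMahan et al., 2017). Song et al. (2023) showed that plain FedAvg needs no heterogeneity assumption when the model has one wide layer followed by narrow ones. Their argument requires certain singular values to stay away from zero for every realization of the mini-batches. With stochastic updates, they secure this up to a horizon set by the target accuracy $\epsilon$, using initial weights that grow with $1/\epsilon$. Every client takes part in every round, and the step size shrinks exponentially with the number of local steps.

This raises a question: *can the order in which clients and samples are visited destroy these singular values, or does one initialization survive every schedule forever?* For a linear model that can fit the data, no sufficiently small gradient step increases the distance to a solution, whatever the order. In a network each step also changes the features slightly, and a long schedule might accumulate these changes. Our contributions are as follows.

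- We construct a norm that every linearized local step decreases by at least the length of the step (Lemma 1).
- We give one initialization and one step size for which FedAvg converges under arbitrary fair participation, local step counts and data orders (Theorem 1). In particular, the dependence on $\epsilon$ disappears.
- We show that the scale must be exponential in $N$ (Theorem 2). Below that, the schedule alone can rotate the first layer until its features lose rank, however small the step size.

To our knowledge, Theorem 1 is the first guarantee for FedAvg on neural networks under unrestricted schedules, and Theorem 2 is the first lower bound on the scale such a guarantee needs.

**Related Work: Federated Learning.** Huang et al. (2021), Deng et al. (2022) and Jian and Liu (2025) analyze FedAvg on wide networks, with full participation and a step size that decreases with the number of local steps. Arbitrarily long local training is understood for convex and linear models that interpolate (Zhang and Li, 2019; Zhu et al., 2024). Wang and Ji (2022) allow general participation, with bounds that depend on heterogeneity and on a window over which participation balances out.

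**Overparameterized Neural Networks.** The architecture and the form of the initialization come from Nguyen and Mondelli (2020). Comparing a network with its linearization is standard (Chizat et al., 2019), and for randomly sampled SGD polynomial conditions suffice with high probability (Oymak and Soltanolkotabi, 2019). Shumailov et al. (2021) showed experimentally that reordering clean data can damage training. Our lower bound uses the balancedness identity between adjacent layers (Du et al., 2018). It also uses the fact that locally linear activations create spurious minima (Yun et al., 2019).

**Projection Methods.** The closest result to Lemma 1 is due to Güntürk and Thao (2019). They show that unrestricted products of relaxed projections have finite length when the relaxations stay away from 0 and 2. We need an explicit norm that also works for vanishing step sizes. Theorem 2 borrows three known ideas:

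- turning a vector by many small projections (Kopecká and Paszkiewicz, 2017);
- describing exponentially many segments by repeated folding (Ben-Tal and Nemirovski, 2001), arranged here like a cascaded bridge inverter;
- the area rule for closed control loops (Brockett, 1982).

## 2 Problem Setup

There are $K$ clients, and client $k$ holds $N_k$ samples. The $N=\sum_kN_k$ inputs and labels form the rows of $X$ and $Y$. The network has $L\ge3$ layers with weights $W_l\in\mathbb R^{n_{l-1}\times n_l}$, all of which are trained:
$$F_0=X,\qquad F_l=\sigma(F_{l-1}W_l)\quad(l<L),\qquad F_L=F_{L-1}W_L .$$
Let $\theta$ collect the weights, let $e(\theta)=\mathrm{vec}(F_L-Y)$, and let $J(\theta)$ be the Jacobian of $e$. The training loss is $\Phi=\|e\|^2/(2N)$. Unmarked norms are Euclidean or spectral.

We partition the samples into $B$ *blocks*, each held by one client. A block is the smallest unit on which a step can be taken. Thus $B=N$ for FedAvg-SGD and $B=K$ for FedAvg-GD. Block $b$ has $|b|$ samples, residual $e_b$, and loss $\Phi_b=\|e_b\|^2/(2|b|)$. A *mini-batch loss* $\tilde\Phi=\sum_b\pi_b\Phi_b$ is a convex combination of one client's block losses whose nonzero weights are at least $1/N$.

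## 3 The FedAvg Algorithm

> **Algorithm 1: FedAvg with an arbitrary schedule**
>
> Set $\bar\theta^0=\theta^0$. For $t=0,1,\dots$:
> 1. Choose a nonempty set $\mathcal A_t$ of clients.
> 2. Each $k\in\mathcal A_t$ starts from $\bar\theta^t$ and takes any finite, positive number of steps $\theta_k\leftarrow\theta_k-\eta\nabla\tilde\Phi(\theta_k)$, each with any of its mini-batch losses.
> 3. Set $\bar\theta^{t+1}=\sum_{k\in\mathcal A_t}p_k\theta_k$, where $p_k=N_k/\sum_{j\in\mathcal A_t}N_j$.

**Definition 1.** A *schedule* consists of all the choices in Algorithm 1. It is *fair* if every block is used in infinitely many rounds. A random schedule is *unbiased* if, given the past, $\mathbb E\sum_kp_k\tilde\Phi_k(\bar\theta^t)=\Phi(\bar\theta^t)$, where $\tilde\Phi_k$ is client $k$'s first mini-batch loss in round $t$.

Fairness puts no bound on waiting times. Full participation with uniformly sampled mini-batches is unbiased.

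## 4 Convergence Analysis

We keep the structural assumptions of Song et al. (2023).

**Assumption 1.** $n_1\ge N$ and $n_2\ge\dots\ge n_L$.

**Assumption 2.** $\sigma'\in[\gamma,1]$ for some $\gamma>0$, $|\sigma(x)|\le|x|$, and $\sigma'$ is $\beta$-Lipschitz.

The analysis has four steps.

**[Step 1]** For a linear model, we find a norm that pays for the length of every step (Lemma 1).

**[Step 2]** We show that this norm absorbs the errors of a nearly linear model (Proposition 1).

**[Step 3]** We give an initialization that makes the network nearly linear (Lemma 2, Theorem 1).

**[Step 4]** We construct a loop that FedAvg can follow exponentially many times, and use it to defeat smaller scales (Lemma 3, Theorem 2).

For Step 1, let $J$ be a fixed matrix with independent rows, grouped into blocks $J_1,\dots,J_B$. Put $s=\sigma_{\min}(J)$, $\kappa=\|J\|/s$, $\Lambda=20\kappa$ and $\Gamma=2\Lambda^B$. For $S\subseteq[B]$, let $P_S$ project orthogonally onto the span of the rows in the blocks $S$. On the row space of $J$, define
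$$\mathcal N(z)=\max_{\emptyset=S_0\subsetneq\dots\subsetneq S_q=[B]}\ \sum_{j=1}^q\Lambda^{|S_j|}\,\|(P_{S_j}-P_{S_{j-1}})z\|, \tag{1}$$
where the chains may have any length. This is a norm, and $\mathcal N(z)\le\Gamma\|z\|$.

**Lemma 1.** *If $h=-\lambda J_b^\top J_bz$ and $0\le\lambda\|J_b\|^2\le\frac12$, then $\mathcal N(z+h)\le\mathcal N(z)-\|h\|$.*

The Euclidean norm may decrease only by order $\|h\|^2$, whereas the linearization error is proportional to $\|h\|$. This is why Step 2 needs (1).

**Proposition 1.** *Let $e$ be any $C^1$ residual map. Suppose that $\eta\|J_b\|^2\le|b|/2$ for all $b$, and that*
$$\|J(\theta)-J\|\le\frac{s}{28\Gamma}\qquad\text{whenever}\qquad\|\theta-\theta^0\|\le\frac{8\Gamma\|e(\theta^0)\|}{s}. \tag{2}$$

1. *Under every schedule, all local and averaged iterates stay in this ball.*
2. *Under every fair schedule, $\bar\theta^t$ converges to a point of zero loss.*
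3. *Under every unbiased schedule, $\mathbb E\,\Phi(\bar\theta^t)\le4\kappa^2\big(1-\frac{\eta s^2}{4N}\big)^t\Phi(\theta^0)$.*

**Initialization Strategy.** Take any $W_1^0$ for which $F_1^0=\sigma(XW_1^0)$ has rank $N$. For $\zeta\ge1$, take
$$\|W_2^0\|_F\le\zeta^{-(L-2)},\qquad W_l^0=\zeta\begin{bmatrix}I\\0\end{bmatrix}\quad(3\le l\le L). \tag{3}$$
Let $\phi_i$ be the rows of $F_1^0$, and put
$$\alpha=\sigma_{\min}(F_1^0),\quad M=\|F_1^0\|+\|X\|,\quad\varsigma=(\sigma'(0)\zeta)^{L-2},\quad\eta_0=\frac1{2\varsigma^2\max_i\|\phi_i\|^2}.$$
Let $\theta^\circ$ be $\theta^0$ with $W_2$ set to zero, and take $J=J(\theta^\circ)$. Only the derivative in $W_2$ is nonzero there. It sends $\dot W_2$ to the first $n_L$ columns of $\varsigma F_1^0\dot W_2$. Hence $s=\varsigma\alpha$ and $\kappa=\|F_1^0\|/\alpha$. Below, $C_L$ denotes constants depending only on $L$.

**Lemma 2.** *If $1\le R\le\zeta$ and $\|\theta-\theta^\circ\|\le R\zeta^{-(L-2)}$, then $\|J(\theta)-J\|\le C_LM(1+\beta M)R\,\zeta^{L-3}$.*

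**Theorem 1.** *Let Assumptions 1 and 2 hold, initialize by (3), and let $0<\eta\le\eta_0$ and*
$$\zeta\ \ge\ C_L\,\frac{M(M+\|Y\|_F)(1+\beta M)}{\gamma^{2L}\alpha^2}\,(20\kappa)^{2B}. \tag{4}$$

1. *Under every schedule, all iterates satisfy $\sigma_{\min}(F_1)\ge\alpha/2$, and the singular values of $W_3,\dots,W_L$ stay in $[\zeta/2,3\zeta/2]$.*
2. *Under every fair schedule, FedAvg converges to a point of zero loss.*
3. *Under every unbiased schedule, $\mathbb E\,\Phi(\bar\theta^t)\le4\kappa^2\big(1-\frac{\eta\varsigma^2\alpha^2}{4N}\big)^t\Phi(\theta^0)$ for all $t$.*

**Remark 1.** The exponential factor enters only the scale. At $\eta=\eta_0$, part 3 reaches accuracy $\epsilon$ in $O(N\kappa^2\log(4\kappa^2\Phi(\theta^0)/\epsilon))$ rounds, for any number of local steps. The scale (4) depends on $\beta$, which that of Song et al. does not.

We turn to Step 4. From here on, $a\lesssim b$ and $a=O_*(b)$ mean $\|a\|\le N^Cb$ for an absolute constant $C$. A gradient step on a nearly fitted sample changes the distance to the solution very little. The next lemma gives a closed curve that moves only along such samples.

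**Lemma 3.** *Let $N=2n+4$ with $n\ge1$. There are a matrix $G\in[-1,1]^{(N-1)\times(N-1)}$ and a piecewise linear curve $\psi$ of period 4 with the following properties.*

1. *The rows $x_i$ of $G$ have norm at least 1, and $\|G^{-1}\|,\|\psi\|,\|\dot\psi\|\lesssim1$.*
2. *For almost every $\tau$, the velocity $\dot\psi(\tau)$ lies in the span of the rows with $|\langle x_i,\psi(\tau)\rangle|\le N2^{-n}$.*
3. *In each period, two coordinates of $\psi$ go once around a square of area 2.*

Each traversal of this curve rotates the first layer by an angle of order $\zeta^{-2}$. The rotations add up and move one sample across a bend of the activation. We use
$$\sigma(0)=0,\qquad\sigma'(x)=\max\{\tfrac12,\min\{1,x+3\}\}. \tag{5}$$
This smoothed and shifted leaky ReLU is the identity on $[-2,\infty)$. It satisfies Assumption 2 with $\gamma=\frac12$ and $\beta=1$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $N\ge6$ be even, $L=3$, $n_1\ge N$ and $n_2=n_3=1$, and use activation (5). There are a data set, held by $N$ clients with one sample each, and a matrix $W_1^0$ of norm 1, such that $M,\|Y\|,1/\alpha\le N^C$. Initialize by (3) with $W_2^0=0$ and use one local step per round. Then for all*
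$$N^C\le\zeta\le2^{N/4-1},\qquad0<\eta\le\eta_0,$$
*the following hold.*

1. *With full participation, FedAvg converges to zero loss.*
2. *There is a schedule of at most $N^C\zeta^4\eta_0/\eta$ single-client rounds, followed by full participation forever, under which FedAvg converges to a spurious local minimum. From the end of the single-client rounds on,*
$$\operatorname{rank}F_1=N-1\qquad\text{and}\qquad\Phi(\bar\theta^t)\ge\Phi(\theta^0)/300 .$$

**Remark 2.** For data with polynomially bounded $M$, $\|Y\|$ and $1/\alpha$, the worst-case scale needed to withstand every fair schedule therefore lies between $2^{\Omega(N)}$ and $2^{O(N\log N)}$. We do not close the logarithmic gap in the exponent. The lower bound uses a particular activation and first layer.

**Remark 3.** If one client holds the same data and samples mini-batches of size one, the bad prefix occurs with positive probability. So even for ordinary FedAvg-SGD, keeping $F_1$ nonsingular almost surely for all time requires exponential scale in the worst case.

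# Appendix

## A Proof of Main Results

### A.1 Proof of Lemmas

**Proof of Lemma 1.** Assume $h\ne0$ and put $z'=z+h$. Fix a chain that attains $\mathcal N(z')$, and let $j$ be the index with $b\in S_j\setminus S_{j-1}$. Write $S=S_{j-1}$, $m=|S|$, $W=\Lambda^{|S_j|}$, and
$$u_0=\|P_Sz'\|\ \le\ u_1=\|P_{S\cup\{b\}}z'\|\ \le\ u_2=\|P_{S_j}z'\|.$$
Since $J_bz'=(I-\lambda J_bJ_b^\top)J_bz\neq0$, we have $u_1>0$. Term $j$ of (1) equals $W\sqrt{u_2^2-u_0^2}$, and the earlier terms sum to at most $2\Lambda^mu_0$.

We compare with two other chains. Deleting $S_1,\dots,S_{j-1}$ cannot increase the sum, so $Wu_2\le2\Lambda^mu_0+W(u_2-u_0^2/(2u_2))$. Hence
$$Wu_0/u_2\le4\Lambda^m. \tag{6}$$
Replacing $S_1,\dots,S_{j-1}$ by the single set $S\cup\{b\}$ cannot increase it either, so $\Lambda^{m+1}u_1+W(u_2-u_1^2/u_2)\le2\Lambda^mu_1+Wu_2$. Hence
$$Wu_1/u_2\ge(\Lambda-2)\Lambda^m. \tag{7}$$
If $S\cup\{b\}=S_j$, then (7) is immediate.

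The step size condition gives $\langle J_bz',J_bz\rangle\ge\frac12\|J_bz'\|\|J_bz\|$. Also $\lambda\|J_bz\|\ge\|h\|/\|J\|$ and $su_1\le\|J_bz'\|+\|J\|u_0$. Together these yield $\langle z',-h\rangle\ge\frac12(u_1/\kappa-u_0)\|h\|$. For $z_j'=(P_{S_j}-P_S)z'$, inequalities (6) and (7) now give
$$\langle z'_j,-h\rangle\ge\Big(\frac{u_1}{2\kappa}-\frac{3u_0}2\Big)\|h\|\ge(9-6)\Lambda^m\frac{u_2}W\|h\|.$$
In particular, $0<\|z_j'\|\le u_2$.

Evaluate the same chain at $z=z'-h$. By convexity, term $j$ increases by at least $3\Lambda^m\|h\|$. The earlier terms decrease by at most $2\Lambda^m\|h\|$ in total. The later terms are unchanged, because $h$ lies in the range of $P_{S_j}$. Thus $\mathcal N(z)\ge\mathcal N(z')+\|h\|$. ∎

**Proof of Lemma 2.** Put $\varrho=R\zeta^{-(L-2)}\le R/\zeta\le1$. Then $\|F_1-F_1^0\|\le\|X\|\varrho$, $\|F_1\|\le M$, $\|W_2\|_F\le\varrho$, and $\|W_l\|\le2\zeta$ for $l\ge3$.

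For $2\le l<L$, the pre-activations and outputs of layer $l$ have Frobenius norm at most $M\varrho(2\zeta)^{l-2}\le C_LMR/\zeta$. So all slopes in these layers are within $C_L\beta MR/\zeta$ of $\sigma'(0)$.

The derivative in $W_1$ has norm at most $M\varrho(2\zeta)^{L-2}$. For $l\ge3$, the derivative in $W_l$ has norm at most $M\varrho(2\zeta)^{L-3}$. The derivative in $W_2$ is a composition of $F_1$, of $L-2$ diagonal slope operators, and of $W_3,\dots,W_L$. Replace these factors one at a time by their values at $\theta^\circ$. Each replacement costs at most $C_LM(1+\beta M)R\zeta^{L-3}$. ∎

**Proof of Lemma 3.** Let $(s_{\rm p}(\tau),s_{\rm q}(\tau))$ start at $(1,0)$ and run counterclockwise around $|s_{\rm p}|+|s_{\rm q}|=1$ at constant speed, with period 4. Define
$$s_1=|s_{\rm p}|-\tfrac12,\qquad s_{m+1}=|s_m|-2^{-m-1}\quad(1\le m<n).$$
All these functions are piecewise linear with slopes $\pm1$, and $|s_m|\le2^{-m}$.

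Let $\mathcal C=\{{\rm p},{\rm q},1,\dots,n-1\}$. Give each $c\in\mathcal C$ a successor $c'$ by ${\rm p}'={\rm q}'=1$ and $m'=m+1$. With $\chi_{\rm q}=-1$ and $\chi_c=1$ otherwise,
$$|s_c|=\chi_cs_{c'}+2^{-c'}. \tag{8}$$
Set $w_{\rm p}=w_{\rm q}=g_{\rm p}=g_{\rm q}=1$. For $1\le m\le n$, set $w_m=m+1$ and $g_m=w_m+\sum_{c:\,c'=m}g_c$. Then $w_{c'}=w_c+1$ and $1\le g_c\le N^2$.

Name the $2n+3$ standard basis vectors $\mathbf a_c$ for $c\in\mathcal C\cup\{n\}$ and $\mathbf b_c$ for $c\in\mathcal C$. The rows of $G$ are $\mathbf a_n$ and
$$x_c^\pm=\pm\mathbf a_c-\chi_c\mathbf a_{c'}+g_c^{-1/2}\mathbf b_c\qquad(c\in\mathcal C).$$
We have $\mathbf a_c=\frac12(x_c^+-x_c^-)$ and $\mathbf b_c=g_c^{1/2}\big(\frac12(x_c^++x_c^-)+\chi_c\mathbf a_{c'}\big)$, so $\|G^{-1}\|\lesssim1$. Define
$$\psi=\sum_{c\in\mathcal C\cup\{n\}}w_cs_c\,\mathbf a_c+\sum_{c\in\mathcal C}g_c^{1/2}\big(|s_c|-w_{c'}2^{-c'}\big)\mathbf b_c .$$
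Parts 1 and 3 follow. By (8),
$$\langle x_c^\pm,\psi\rangle=w_c(\pm s_c-|s_c|),\qquad|\langle\mathbf a_n,\psi\rangle|\le(n+1)2^{-n}. \tag{9}$$
Moreover, almost everywhere,
$$\dot\psi=g_n\dot s_n\,\mathbf a_n+\sum_{c\in\mathcal C}g_c\frac{d|s_c|}{d\tau}\,x_c^{\operatorname{sign}s_c}.$$
Indeed, by (8) the coefficient of $\mathbf a_m$ on the right is $(g_m-\sum_{c'=m}g_c)\dot s_m=w_m\dot s_m$, and the other coefficients agree directly. By (9), each $x_c^{\operatorname{sign}s_c}$ is orthogonal to $\psi$. This proves part 2. ∎

### A.2 Proof of Proposition 1 and Theorem 1

Let $\rho=1/(28\Gamma)$, $z(\theta)=J^\dagger e(\theta)$ and $P=J^\dagger J$. Then $e=Jz$. For $\theta,\theta'$ in the ball (2),
$$\|z(\theta')-z(\theta)-P(\theta'-\theta)\|\le\rho\|\theta'-\theta\|. \tag{10}$$
The norm $\mathcal V=\|\cdot\|+\mathcal N/\Gamma$ satisfies $\|z\|\le\mathcal V(z)\le2\|z\|$. Write $\mathcal V^t=\mathcal V(z(\bar\theta^t))$. We show by induction that every iterate satisfies
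$$\|\theta-\theta^0\|+4\Gamma\,\mathcal V(z(\theta))\le4\Gamma\,\mathcal V^0. \tag{11}$$
Since $\mathcal V^0\le2\|e(\theta^0)\|/s$, this gives part 1.

**(1) Local steps.** Consider a step $\Delta$ from a point satisfying (11). If $z=0$, nothing moves. Otherwise put $h_b=-\frac\eta{|b|}J_b^\top e_b$ and $\ell=\sum_b\pi_b\|h_b\|$.

Since $\|J_b^\top e_b\|\ge s\|e_b\|$, we have $\|\Delta-\sum_b\pi_bh_b\|\le\rho\ell$. Thus $\|\Delta\|\le2\ell\le\|z\|$, and the new point is in the ball by (11). By (10), its value $z^+$ is within $3\rho\ell$ of $\sum_b\pi_b(z+h_b)$.

Expanding the square gives $\|z+h_b\|^2\le\|z\|^2-2\eta\Phi_b$. Lemma 1 and convexity therefore imply
$$\mathcal V(z^+)\le\mathcal V(z)-(1/\Gamma-6\rho)\ell-\eta\tilde\Phi/\|z\|. \tag{12}$$
The decrease is at least $\ell/(2\Gamma)$, so (11) persists.

**(2) Aggregation.** Let $\ell^t$ be the sum of $\ell$ over all steps of round $t$, with client $k$ weighted by $p_k$. Then $\sum_kp_k\|\theta_k-\bar\theta^t\|\le2\ell^t$.

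The ball is convex, so we may apply (10) from $\bar\theta^t$ to each $\theta_k$ and to $\bar\theta^{t+1}$. This shows that $z(\bar\theta^{t+1})$ is within $4\rho\ell^t$ of $\sum_kp_kz(\theta_k)$. Sum (12), keeping its last term only for each client's first step. Since $14\rho=1/(2\Gamma)$,
$$\mathcal V^{t+1}\le\mathcal V^t-\frac{\ell^t}{2\Gamma}-\frac{\eta\sum_kp_k\tilde\Phi_k(\bar\theta^t)}{\|z(\bar\theta^t)\|}. \tag{13}$$
As $\|\bar\theta^{t+1}-\bar\theta^t\|\le2\ell^t$, this completes the induction.

**(3) Convergence.** By (13), $\sum_t\ell^t<\infty$, so $\bar\theta^t$ has a limit $\theta^\infty$. Because $p_k\ge1/N$, the local iterates have the same limit. Whenever block $b$ is used in round $t$, we have $\|h_b\|\le N^2\ell^t$, which tends to zero. Fairness thus forces $e_b(\theta^\infty)=0$ for every $b$.

For an unbiased schedule, use $\Phi\ge s^2\|z\|^2/(2N)$ in (13). This gives $\mathbb E\,\mathcal V^{t+1}\le(1-\frac{\eta s^2}{4N})\mathbb E\,\mathcal V^t$. Finally, $\Phi(\bar\theta^t)\le\|J\|^2\mathcal V^0\mathcal V^t/(2N)$, because $\mathcal V^t\le\mathcal V^0$. This proves Proposition 1.

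**(4) The network.** By (3), $\|e(\theta^0)\|\le M+\|Y\|_F$. Hence the ball (2) lies inside the ball of Lemma 2 with
$$R=1+\frac{8\Gamma(M+\|Y\|_F)}{\gamma^{L-2}\alpha}.$$
For $C_L$ large enough, (4) implies $2R\le\zeta$ and $MR/\zeta\le\alpha/2$. It also makes the bound of Lemma 2 at most $s/(28\Gamma)$. The condition $\eta\le\eta_0$ gives $\eta\|J_b\|^2\le|b|/2$, so Proposition 1 applies. On the ball, $\|F_1-F_1^0\|\le\alpha/2$ and $\|W_l-W_l^0\|\le\zeta/2$ for $l\ge3$. Weyl's inequality completes the proof of Theorem 1. ∎

### A.3 Proof of Theorem 2

Write $N=2n+4$ and use the objects from the proof of Lemma 3. Let $0<\mu\le\frac12$ and $\delta=\zeta^{-2}$, and assume
$$2^{-n}\le\delta\le\mu^2 .$$
No constant hidden in $\lesssim$ depends on $\mu$, $\zeta$ or $\eta$. We can therefore fix $\mu=N^{-C_1}$ so that each of the finitely many $O_*(\sqrt\mu)$ quantities below is as small as required. The assumption on $\delta$ then follows from the range of $\zeta$ once $C\ge C_1$.

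**(1) The data.** Let $v^*=-\psi(0)$. The first $N-1$ samples are the rows $x_i$ of $G$, with labels $\langle x_i,v^*\rangle$. The last sample is
$$x_*=\sqrt2\big(\mathbf a_{\rm q}-(2+\mu)\mathbf a_{\rm p}\big),\qquad y_*=\langle x_*,v^*\rangle+1 .$$
The columns of $W_1^0$ are $\mathbf a_{\rm p}/\sqrt2$, $-\mathbf a_{\rm p}/\sqrt2$, the other basis vectors, and $n_1-N$ zero vectors. Thus $W_1^0W_1^{0\top}=I$.

Every entry of $XW_1^0$ is at least $-1$, except the first entry in the row of $x_*$. That entry equals $-2-\mu$, and $\sigma$ raises it by $\mu^2/2$. Express the rows of $F_1^0$ in the orthonormal system formed by the rows of $W_1^0$ and $(1,1,0,\dots)/\sqrt2$. The result is block triangular, with diagonal blocks $G$ and $\mu^2/(2\sqrt2)$. So $1/\alpha\lesssim\mu^{-2}$ and $M\lesssim1$.

By (9), $\|Y\|^2\le4+4\sum_{m\ge1}(m+1)^24^{-m}+(1+2.5\sqrt2)^2<33$. The inputs satisfy
$$x_*-\tfrac1{\sqrt2}(x_{\rm q}^+-x_{\rm q}^-)+\tfrac{2+\mu}{\sqrt2}(x_{\rm p}^+-x_{\rm p}^-)=0 .$$
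The same combination of labels equals 1, and its squared coefficients sum to less than 9. By Cauchy–Schwarz,
$$\|Xv-Y\|^2\ge\tfrac19\ge\|Y\|^2/300\qquad\text{for every }v. \tag{14}$$

Full participation with one local step is gradient descent on $\Phi$. Theorem 1 with $B=1$ therefore proves part 1 for $C$ large enough.

**(2) The linear network.** We first analyze the network with $\sigma$ replaced by the identity. Paragraph (6) shows that this does not change the trajectory.

Write $W_1=UW_1^0$, $W_2=W_1^{0\top}\omega/\zeta$ and $W_3=\zeta\nu$. Initially $U=I$, $\omega=0$ and $\nu=1$. The output at $x$ is $\langle x,v\rangle$, where $v=\nu U\omega$. Put $\lambda=\eta\zeta^2$. Since $\|x_i\|^2\le2\|\phi_i\|^2$ for all $N$ samples, $\lambda\|x_i\|^2\le1$. A round with participants $\mathcal A$ performs
$$U^+=U+\delta\nu\,h\omega^\top,\qquad\omega^+=\omega+\nu U^\top h,\qquad\nu^+=\nu+\delta^2h^\top U\omega, \tag{15}$$
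where $h=\frac\lambda{|\mathcal A|}\sum_{i\in\mathcal A}(y_i-\langle x_i,v\rangle)x_i$.

Let $\hat v$ minimize $\|Xv-Y\|$, and define
$$D=2\sqrt N\|X\|\|G^{-1}\|,\qquad Q_0=2D\big(2\max\|\psi\|+1+\|\hat v\|\big),\qquad Q=1+Q_0^2 .$$
All three are $O_*(1)$. Let $\mathcal L_t=\sum_{u<t}\|h_u\|$. Call time $t$ *regular* if
$$\max_{u\le t}\|v_u\|\le Q,\qquad\sum_{u<t}\|h_u\|^2\le Q,\qquad\mathcal L_t\le\sqrt\mu/\delta .$$
We claim that at regular times
$$v_{t+1}-v_t=h_t+O_*(\delta\|h_t\|), \tag{16}$$
$$U_t=I+\delta\sum_{u<t}h_uv_u^\top+O_*(\delta^2\mathcal L_t^2). \tag{17}$$

By (15), $U^+-U=\delta h(U^{-1}v)^\top$ and $\nu^+-\nu=\delta^2\langle h,v\rangle/\nu$. Induction gives $\|U_t-I\|\le2Q\delta\mathcal L_t\le\frac12$ and $|\nu_t-1|\le\delta$. This proves (17) and shows $\|\omega_t\|\lesssim1$. Also $\|h_t\|\lesssim1$.

In a step (15), the first-order terms in $U^\top U-\delta\omega\omega^\top$ cancel, so this matrix changes by $O_*(\delta\|h\|^2)$. As $U$ is square, it follows that $\|UU^\top-I\|=\|U^\top U-I\|\lesssim\delta$. Now (16) follows from
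$$U^+\omega^+=U\omega+\nu UU^\top h+\delta\nu\langle\omega,\omega^+\rangle h .$$

**(3) The schedule.** We traverse $\psi$ a total of $Z=\lceil\mu/\delta\rceil$ times. Put $\delta'=1/\lceil1/\delta\rceil$, $\psi_j=\psi(j\delta')$ and $T=4Z/\delta'\le16\mu/\delta^2$.

Let $I_j$ contain the rows of $G$ with $|\langle x_i,\psi(\tau)\rangle|\le N2^{-n}$ for some $\tau\in[j\delta',(j+1)\delta']$. Let $\Pi_j$ project orthogonally onto their span. Lemma 3 and $2^{-n}\le\delta$ give
$$\psi_{j+1}-\psi_j\in\operatorname{range}\Pi_j,\qquad\|\psi_{j+1}-\psi_j\|\lesssim\delta,\qquad\|\Pi_j\psi_j\|\lesssim\delta. \tag{18}$$

The schedule has stages $j=0,\dots,T-1$. In stage $j$, put $z=\Pi_j(v-v^*)$. While $\|z\|>\delta$, activate the client in $I_j$ with the largest absolute residual. After these stages comes the *final phase*, in which all $N$ clients always participate. There we put $z=v-\hat v$.

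In a stage, the selected client has $|\langle x_i,z\rangle|\ge\|z\|/(\sqrt N\|G^{-1}\|)$, and
$$\|z+h\|^2\le\|z\|^2-\lambda\langle x_i,z\rangle^2\le\|z\|^2-2\|h\|\|z\|/D .$$
In the final phase the same bound holds, with $\frac\lambda N\|Xz\|^2$ in place of $\lambda\langle x_i,z\rangle^2$. By (16), at regular times
$$\|z^+\|\le\|z\|-\|h\|/(2D). \tag{19}$$
So the sum of $\|h\|$ over a stage, or over the final phase, is at most $2D$ times its initial $\|z\|$.

Also $\lambda\|z\|\lesssim\|h\|$, so $\|z\|$ decays geometrically. Since $\log(1/\delta)\le N$, a stage takes $O_*(1/\lambda)=O_*(\eta_0/\eta)$ rounds. This gives the stated number of single-client rounds, once we know that all times are regular.

**(4) The iterates follow the curve.** Let $v_{(j)}$ be the value of $v$ at the start of stage $j$. Put $d_j=v_{(j)}-v^*-\psi_j$ and $r_j=\|\Pi_jd_j\|$, so that $d_0=0$. Let $\ell_j$ be the sum of $\|h\|$ over stage $j$.

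As long as times are regular, (16), (18) and (19) give
$$\ell_j\lesssim r_j+\delta,\qquad\|\Pi_jd_{j+1}\|\lesssim\delta,\qquad(I-\Pi_j)(d_{j+1}-d_j)=O_*(\delta\ell_j).$$
If $\|d_j\|\le1$, Pythagoras' theorem yields
$$\|d_{j+1}\|^2\le\|d_j\|^2-r_j^2+O_*(\delta r_j+\delta^2)\le\|d_j\|^2-\tfrac12r_j^2+O_*(\delta^2).$$
Since $T\delta^2\le16\mu$, induction and then Cauchy–Schwarz give
$$\|d_j\|^2\lesssim\mu,\qquad\sum_j\ell_j^2\lesssim\mu,\qquad\sum_j\ell_j\lesssim\mu/\delta. \tag{20}$$
These sums may include an unfinished stage, because $r_j\le\|d_j\|$. Throughout stage $j$, therefore,
$$v=v^*+\psi_j+O_*(\sqrt\mu). \tag{21}$$

Thus a step from a regular time ends with $\|v\|\le2\max\|\psi\|+1$, $\sum\|h\|^2\le1$ and $\mathcal L\lesssim\mu/\delta$. The next time is again regular.

In the final phase, (19) keeps $\|v\|\le Q_0$ and bounds the additional sum of $\|h\|$ by $Q_0$. So all times are regular. Moreover, the parameters converge and $v\to\hat v$.

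**(5) The first layer rotates.** Sum over the $T$ stages. By (16), (20) and (21),
$$\sum_th_tv_t^\top=\sum_j(v_{(j+1)}-v_{(j)})(v^*+\psi_j)^\top+O_*(\mu^{3/2}/\delta).$$
Write $v_{(j+1)}-v_{(j)}=(\psi_{j+1}-\psi_j)+(d_{j+1}-d_j)$. Summation by parts bounds the contribution of the $d_j$ by $O_*(\sqrt\mu\,(1+T\delta))=O_*(\mu^{3/2}/\delta)$.

The remaining sum is a Riemann sum over $Z$ periods. It equals $ZA+O_*(T\delta^2)$, where $A=\int_0^4\dot\psi\,\psi^\top d\tau$. Since $|\delta Z-\mu|\le\delta$, equations (17) and (20) give
$$U=I+\mu A+O_*(\mu^{3/2}). \tag{22}$$
The final phase changes $U$ by at most $2QQ_0\delta\lesssim\mu^2$, so (22) holds forever after.

Now $\mathbf a_{\rm p}^\top A\mathbf a_{\rm p}=0$ and $\mathbf a_{\rm q}^\top A\mathbf a_{\rm p}=\oint s_{\rm p}\,ds_{\rm q}=2$. Hence, throughout the final phase, the exceptional pre-activation of $x_*$ is
$$x_*^\top U\mathbf a_{\rm p}/\sqrt2=-2+\mu+O_*(\mu^{3/2})\ge-2+\mu/2 .$$

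**(6) The network is trapped.** Every other first-layer pre-activation starts at $-1$ or above and moves by $O_*(\mu)$. The second-layer pre-activations of the linear network equal $\langle x_i,v\rangle/(\zeta\nu)=O_*(\mu)$. The sample $x_*$ is not used before the final phase. So whenever a sample is used, all its pre-activations exceed $-2$, and (15) is exactly FedAvg with activation (5).

In the final phase, $F_1=XUW_1^0$ has rank $N-1$ and the outputs are $Xv$. By (14), $\Phi\ge\Phi(\theta^0)/300$.

At the limit, $v=\hat v$ and all pre-activations strictly exceed $-2$. Every nearby network is therefore linear on the data, and none has smaller loss than $\hat v$. The limit is a local minimum with positive loss. It is not global, by part 1. ∎
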